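# How High Should the Order of a Dirty Derivative Be? An Exact Limit for Causal Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for time-varying optimization often need the derivative of a parameter that is only measured in real time. Marchi, Bunton, Silvestre, and Tabuada supply it with a recursive dirty-derivative estimator of order $k$ and gain $\sigma$, whose noise-free error is $O(\sigma^{-k})$. We ask how much can be gained by raising the order when the measurement is noisy, and how the outcome compares with the best possible estimator.

We show that the noise gain of the recursion grows exponentially in $k$, at the rate of Sudler's sine product. For band-limited signals and noise of $L^2$ norm $\delta$, its best tuning has error $\delta\exp\big((0.891\ldots+o(1))\sqrt{\log(1/\delta)}\big)$. We then determine what any causal estimator, linear or not, can achieve. For an arbitrary spectral weight on the signal, an attenuation level is attainable if and only if one explicit integral is at most $\pi^2/2$, and a closed-form filter attains it. For band-limited signals the minimax error is $(4/\pi^2+o(1))\,\delta\log(1/\delta)$. Finite-dimensional filters approach this constant and preserve the stability guarantee of the optimization scheme.

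## I. Introduction

A continuous-time optimization algorithm can follow a moving minimizer much more closely when it knows how fast the parameters of the cost are changing. The framework of [12] obtains this information from a recursive extension of the dirty derivative, a filter long used in feedback control [10], [13]. The error bound in [12] improves by one power of the gain each time the order is raised. However, its constant depends on the order, and noise is examined only in simulation. It is therefore unclear which order should be used on very smooth signals, such as the sinusoids in those simulations.

Limits on differentiation in noise have mostly been studied in two settings. The first imposes pointwise bounds on the noise and on one fixed derivative of the signal. It covers high-gain observers [18] and sliding-mode differentiators [9]. Seeber and Haimovich obtained optimal differentiators in this setting, first for order one [15] and recently for every order [16]. The resulting errors are fractional powers of the noise level.

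The second setting, adopted here, bounds energies and leads to $H^\infty$ estimation. Rational signal models can be handled by Riccati equations and $J$-spectral factorization [3]. Operator methods cover many irrational problems [4], including approximation on a band under a constraint off the band [2]. Hassibi and Kailath [7] expressed the optimal level through Toeplitz operators, and evaluated it for equalization and for estimating the signal itself. For derivatives, power-law weights correspond to the $L^2$ Landau–Kolmogorov inequalities on a half-line. Lyubich [11] and Kuptsov [8] gave algorithms for their constants, and [5] gives numerical values and asymptotics. To our knowledge, no closed form was available for differentiation with a general weight, or with a band-limited one. The formula obtained here is a worst-case counterpart, for derivatives, of the Yovits–Jackson formula in Wiener filtering [19].

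This paper makes three contributions. 1) We recognize the relative error of the estimator of [12] as a $q$-Pochhammer symbol, and use this to find its best tuning and its infinite-order limit. 2) We solve the causal $H^\infty$ differentiation problem for every spectral weight, with an explicit filter and an explicit worst-case signal, and deduce the exact minimax error for band-limited signals in small noise. 3) We construct nearly optimal finite-dimensional filters and connect them to the Newton flow used in [12].

## II. Problem Statement

We wish to estimate $\dot w$ from $w+n$, where $w\in H^1(\mathbb R)$ and $n\in L^2(\mathbb R)$ are real. We write $\|\cdot\|$ and $\|\cdot\|_-$ for the norms of $L^2(\mathbb R)$ and $L^2(-\infty,0)$, and $W(i\omega)$ for the Fourier transform of $w$. The open right and left half-planes are $\mathbb C_+$ and $\mathbb C_-$. Standard facts about Hardy spaces and outer functions can be found in [6].

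A *causal estimator* is a map $\mathcal D$ from $L^2(\mathbb R)$ to measurable functions such that, for every $T$, inputs that agree on $(-\infty,T)$ produce outputs that agree there. It may be nonlinear and time-varying. A *filter* is a causal estimator given by a transfer function $D\in H^\infty(\mathbb C_+)$ that is real on the positive real axis. Its *noise gain* is $\|D\|_\infty$.

Our benchmark is the following class. Other bandwidths and amplitudes reduce to it by scaling.

**Assumption 1.** The transform $W(i\omega)$ vanishes for $|\omega|>1$, and $\|w\|\le1$, $\|n\|\le\delta$.

Let $\mathcal E(\mathcal D,\delta)$ be the supremum of $\|\mathcal D(w+n)-\dot w\|$ under Assumption 1, and put $\Lambda=\log(1/\delta)$. The *bias* of a filter is $\varepsilon(D)=\operatorname{ess\,sup}_{|\omega|\le1}|D(i\omega)-i\omega|$. Plancherel's theorem gives
$$\max\{\varepsilon(D),\,\delta\|D\|_\infty\}\le\mathcal E(D,\delta)\le\varepsilon(D)+\delta\|D\|_\infty. \tag{1}$$

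With $q=\sigma/(s+\sigma)$, the estimator of [12] is
$$\widehat W_j=(sq)^jW+\frac{1-q^j}{s}\,\widehat W_{j+1}\quad(1\le j\le k),\qquad \widehat W_{k+1}=0. \tag{2}$$
Let $D_{k,\sigma}$ be the transfer function from $W$ to $\widehat W_1$. We seek the infimum of $\mathcal E$ over $k$ and $\sigma$, and its infimum over all causal estimators.

## III. Dirty Derivatives of High Order

By (2), the relative errors $R_j=1-\widehat W_j/(s^jW)$ satisfy $R_j=(1-q^j)R_{j+1}$ and $R_{k+1}=1$. This is the error recursion of [12], written in the variable $q$. It gives
$$D_{k,\sigma}(s)=s\big(1-P_k(q)\big),\qquad P_k(q)=\prod_{j=1}^k(1-q^j). \tag{3}$$
The relative error at frequency $\omega$ is thus $S_k(\omega/\sigma)$, where $S_k(\xi)=|P_k(1/(1+i\xi))|$. The noise gain is $\sigma g_k$, where $g_k=\|D_{k,1}\|_\infty$.

Sudler [17] proved that
$$\lim_{k\to\infty}\frac1k\log\max_{|q|=1}|P_k(q)|=\kappa:=\max_{0<a<2\pi}\frac1a\int_0^a\log\Big(2\sin\frac u2\Big)du=0.1986\ldots \tag{4}$$
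As $\omega$ varies, $q$ traces a circle that touches the unit circle at $q=1$. This tangency is enough for the estimator to inherit the same growth.

**Theorem 1.** The estimator (2) has the following properties.

1. Its noise gain is $\sigma g_k$ with $g_k=e^{\kappa k+o(k)}$.
2. For $\xi>0$ the limit $S_\infty(\xi)=\lim_{k\to\infty}S_k(\xi)$ exists, and $S_\infty(\xi)\asymp\xi^{-1/2}$ as $\xi\to0$.
3. As $\delta\to0$,
$$\inf_{k\ge1,\ \sigma>0}\mathcal E(D_{k,\sigma},\delta)=\delta\exp\Big((2+o(1))\sqrt{\kappa\Lambda}\Big). \tag{5}$$
This rate is attained by $k=\lceil\sqrt{\Lambda/\kappa}\,\rceil$ and $\sigma=ke^{\Lambda/k}$.

*Proof.* Parts 1 and 2 are proved in Lemma 3 of the appendix, together with the bounds
$$\tfrac12\xi^k\le S_k(\xi)\le k!\,\xi^k\qquad(0<\xi\le1/k). \tag{6}$$
For the stated tuning, (6) gives $\varepsilon\le(k/\sigma)^k=\delta$. Also,
$$\log(\sigma g_k)=\Lambda/k+\kappa k+o(k)=(2+o(1))\sqrt{\kappa\Lambda}.$$
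The upper bound in (5) follows from (1).

Since $2\sqrt\kappa<1$, it suffices to prove the lower bound for tunings with $\mathcal E\le\delta e^{\sqrt\Lambda}$. By (1), these satisfy
$$\varepsilon\le e^{-\Lambda+\sqrt\Lambda},\qquad \sigma g_k\le e^{\sqrt\Lambda}.$$
If $\sigma\le1$, then $|q|\le2^{-1/2}$ at $\omega=1$, so $\varepsilon\ge\prod_{j\ge1}(1-2^{-j/2})>0$. This is impossible for small $\delta$. Hence $\sigma>1$, and part 1 gives $k=O(\sqrt\Lambda)$.

Let $\rho=\max\{\sigma,k\}$. Applying (6) at $\omega=\sigma/\rho\le1$ gives $\varepsilon\ge\frac12\rho^{-k-1}$, and therefore
$$(k+1)\log\rho\ge(1-o(1))\Lambda.$$
Because $(k+1)\log k=o(\Lambda)$, we must have $\rho=\sigma$. For fixed $\eta\in(0,\kappa)$, part 1 provides $C_\eta$ with $\log g_k\ge(\kappa-\eta)(k+1)-C_\eta$ for all $k$. Thus
$$\log\frac{\mathcal E}{\delta}\ge\log(\sigma g_k)\ge\frac{(1-o(1))\Lambda}{k+1}+(\kappa-\eta)(k+1)-C_\eta\ge(2-o(1))\sqrt{(\kappa-\eta)\Lambda}.$$
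Letting $\eta\to0$ completes the proof. ∎

**Remark 1.** The order-$k$ estimator is asymptotically exact on polynomials of degree $k$ [12]. By part 2, its infinite-order limit nevertheless has unbounded relative error on slow sinusoids. Raising the order at the right pace still helps, since (5) improves on the rate $\delta^{k/(k+1)}$ of every fixed order.

## IV. Optimal Derivative Estimation

We now allow any causal estimator and a general signal model. A *weight* is an even measurable function $\Phi\ge0$ that is finite almost everywhere. Define
$$\|w\|_\Phi^2=\frac1{2\pi}\int_{\mathbb R}\frac{|W(i\omega)|^2}{\Phi(\omega)}\,d\omega,$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. An estimator *attains the level* $G>0$ for $\Phi$ if
$$\|\mathcal D(w+n)-\dot w\|^2\le G^2\big(\|w\|_\Phi^2+\|n\|^2\big)\qquad\text{for all }w\in H^1,\ n\in L^2. \tag{7}$$
By the Cauchy–Schwarz inequality at each frequency, a filter satisfies (7) whenever
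$$|D(i\omega)|^2+\Phi(\omega)\,|D(i\omega)-i\omega|^2\le G^2\quad\text{a.e.} \tag{8}$$

The quantity that decides attainability is
$$\mathcal J_G(\Phi)=\frac1G\int_0^\infty\psi(\omega)\,d\omega,\qquad \psi=\frac{\log(1+v\Phi)}{v},\qquad v(\omega)=1-\frac{\omega^2}{G^2},$$
where we set $\psi=+\infty$ if $1+v\Phi\le0$. At each frequency other than $\pm G$, $\psi$ is nonnegative and nondecreasing in $\Phi$. Conversely, every finite, even, measurable $\psi\ge0$ comes from the weight $\Phi=(e^{v\psi}-1)/v$.

When $\mathcal J_G(\Phi)<\infty$, define for $s\in\mathbb C_+$
$$M(s)=\exp\left(\frac s\pi\int_0^\infty\frac{\log(1+v\Phi)}{s^2+\omega^2}\,d\omega\right),\qquad D_\Phi(s)=G\,\frac{sM(s)-G}{G\,M(s)+s}. \tag{9}$$
The exponent is the Cauchy integral $\frac1{2\pi}\int_{\mathbb R}\frac{v\psi}{s-i\omega}\,d\omega$, taken symmetrically at infinity. Hence $M$ is the outer function that is positive on the positive real axis and satisfies
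$$|M(i\omega)|^2=e^{v\psi}=1+v\Phi\quad\text{a.e.} \tag{10}$$

We call $\Phi$ and $\psi$ *regular* if $\psi$ is bounded, has compact support, and vanishes near $\pm G$. In that case $M$ and $1/M$ are bounded on $\mathbb C_+$. Moreover, (9) continues $M$ holomorphically to neighborhoods of $\pm iG$ and $\infty$, with $M(\infty)=1$.

Replacing $w(t)$, $n(t)$, $\Phi(\omega)$ by $w(t/G)$, $n(t/G)$, $\Phi(G\omega)$ reduces every statement of this section to $G=1$. We assume $G=1$ in the proofs, and record two facts for that case. First,
$$\lim_{t\downarrow0}M(t\pm i)=e^{\mp i\mathcal J_1(\Phi)/\pi}. \tag{11}$$
This follows by dominated convergence, since $|s^2+\omega^2|\ge|1-\omega^2|$ when $\operatorname{Im}s=\pm1$. Second, expanding the squares and using (10) gives, on the imaginary axis,
$$|M+i\omega|^2-|i\omega M-1|^2=v\,(|M|^2-1)=v^2\Phi. \tag{12}$$

**Lemma 1.** If $\mathcal J_G(\Phi)\le\pi^2/2$, then $D_\Phi$ is a filter and satisfies (8) with equality.

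*Proof.* Wherever the boundary value of $M$ exists and satisfies (10), we have $|M|\ge1>|\omega|$ if $|\omega|<1$, and $|M|\le1<|\omega|$ if $|\omega|>1$. So $M+i\omega\neq0$ at those points. Since
$$s-D_\Phi(s)=\frac{1+s^2}{M(s)+s},$$
identity (12) says precisely that (8) holds with equality. It remains to show that $D_\Phi$ is holomorphic and bounded in $\mathbb C_+$.

Suppose first that $\psi$ is smooth and regular, and that $\mathcal J_1<\pi^2/2$. Then $\log M$ is continuous on the closed half-plane, including $\infty$. Consider
$$F_t(s)=\frac{M(s)^t+s}{1+s},\qquad 0\le t\le1.$$
We have $F_t(\infty)=1$, and the same comparison of moduli shows that $F_t(i\omega)\ne0$ for $|\omega|\ne1$. At $s=\pm i$ the numerator is $e^{\mp it\mathcal J_1/\pi}\pm i$ by (11). This is nonzero because $0\le t\mathcal J_1/\pi<\pi/2$.

By the argument principle, the number of zeros of $F_t$ in $\mathbb C_+$ does not depend on $t$. As $F_0\equiv1$, there are none. Thus $D_\Phi$ is holomorphic in $\mathbb C_+$ and continuous on its closure, including $\infty$. The maximum principle gives
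$$|sM(s)-1|\le|M(s)+s|\qquad(s\in\mathbb C_+). \tag{13}$$

In general, approximate $\psi$ in $L^1$ by smooth, even, regular functions $\psi_j\ge0$ with $\int_0^\infty\psi_j<\pi^2/2$. For fixed $s\in\mathbb C_+$ the kernel $(1-\omega^2)/(s^2+\omega^2)$ is bounded. Hence the corresponding $M_j(s)$ converge to $M(s)$, and (13) persists. If $M(s)+s=0$, then (13) forces $sM(s)=1$, so $s^2=-1$. This is impossible in $\mathbb C_+$. Therefore $D_\Phi$ is holomorphic there and bounded by one. ∎

Our lower bounds use the usual indistinguishability argument, as in [15], [16]. Given $w$, let $n=-w\mathbf 1_{t<0}$. The measurements $\pm(w+n)$ both vanish for $t<0$, so a causal estimator returns the same output for both on that interval. Consequently,
$$\max_\pm\big\|\mathcal D\big(\pm(w+n)\big)\mp\dot w\big\|\ge\|\dot w\|_-,\qquad\|n\|=\|w\|_-. \tag{14}$$
The next lemma provides a signal for which this bound is sharp.

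**Lemma 2.** Let $\Phi$ be regular with $\mathcal J_G(\Phi)=\pi^2/2$. Then $W(i\omega)=\Phi(\omega)/\overline{M(i\omega)}$ defines a nonzero real signal $w\in H^1$, and
$$\|\dot w\|_-^2=G^2\big(\|w\|_\Phi^2+\|w\|_-^2\big). \tag{15}$$

*Proof.* The function $W$ is bounded, compactly supported, conjugate-symmetric, and nonzero. This proves the first claim. Define, on $\mathbb C_+$ and $\mathbb C_-$ respectively,
$$W_+(s)=\frac{M(s)+s}{1+s^2},\qquad W_-(s)=-\frac{sM(-s)+1}{(1+s^2)M(-s)}.$$
By (11), $M(\pm i)=\mp i$, so the singularities at $\pm i$ are removable. We also have
$$sW_+(s)-1=\frac{sM(s)-1}{1+s^2},\qquad sW_-(s)+1=\frac{M(-s)-s}{(1+s^2)M(-s)}.$$
All four functions are bounded and $O(1/|s|)$ on their half-planes. They therefore belong to the corresponding spaces $H^2(\mathbb C_\pm)$.

On the imaginary axis $M(-s)=\overline{M(s)}$, and (10) gives
$$W_++W_-=\frac{|M|^2-1}{v\,\overline M}=W,\qquad (sW_+-1)+(sW_-+1)=sW.$$
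By the Paley–Wiener theorem, $W_-$ is the transform of $w\mathbf 1_{t<0}$, and $sW_-+1$ is the transform of $\dot w\mathbf 1_{t<0}$. Finally, (12) gives the pointwise identity
$$|i\omega W_-+1|^2-|W_-|^2=\frac{|M+i\omega|^2-|i\omega M-1|^2}{v^2|M|^2}=\frac{\Phi}{|M|^2}=\frac{|W|^2}{\Phi}.$$
Integrating over $\omega$ proves (15). ∎

The two lemmas combine to give our main result.

**Theorem 2.** For every weight $\Phi$ and every $G>0$, some causal estimator attains the level $G$ if and only if
$$\mathcal J_G(\Phi)=\int_0^\infty\frac{G}{G^2-\omega^2}\,\log\left(1+\Big(1-\frac{\omega^2}{G^2}\Big)\Phi(\omega)\right)d\omega\ \le\ \frac{\pi^2}{2}. \tag{16}$$
When (16) holds, the filter $D_\Phi$ in (9) attains this level.

*Proof.* Sufficiency follows from Lemma 1.

Suppose that $\mathcal J_1(\Phi)>\pi^2/2$, possibly with infinite value. For large $N$, the function $\min\{\psi,N\}$, restricted to the set where $|\omega|\le N$ and $\big||\omega|-1\big|\ge1/N$, still has integral greater than $\pi^2/2$ over $(0,\infty)$. Multiplying it by a constant smaller than one gives a regular $\psi_0$ with integral exactly $\pi^2/2$.

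Wherever $\psi_0>0$ we have $\psi_0<\psi$, so the associated weight satisfies $\Phi_0<\Phi$ there. The signal that Lemma 2 provides for $\Phi_0$ therefore obeys
$$\|\dot w\|_-^2=\|w\|_{\Phi_0}^2+\|w\|_-^2>\|w\|_\Phi^2+\|w\|_-^2.$$
By (14), every causal estimator violates (7). ∎

**Remark 2.** For any filter with $\|D\|_\infty\le G$, we may take $\Phi=(G^2-|D|^2)/|D-i\omega|^2$. Theorem 2 then gives
$$\int_0^\infty\frac{G}{G^2-\omega^2}\,\log\frac{|G^2+i\omega D(i\omega)|}{G\,|D(i\omega)-i\omega|}\,d\omega\le\frac{\pi^2}{4},$$
with a nonnegative integrand. Like Bode's sensitivity integral, this limits the total accuracy that can be distributed over frequency.

## V. Band-Limited Signals

We return to Assumption 1. For $G>1$, let $\lambda(G)>0$ be the unique solution of
$$\int_0^{1/G}\frac{\log\big(1+\lambda(1-u^2)\big)}{1-u^2}\,du=\frac{\pi^2}{2}. \tag{17}$$
This equation says that $\mathcal J_G(\Phi_G)=\pi^2/2$ for the regular weight $\Phi_G=\lambda(G)\mathbf 1_{[-1,1]}$. We use $\lambda$ as a multiplier that combines the two constraints of Assumption 1, a standard device in optimal recovery [14].

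**Theorem 3.** For all sufficiently small $\delta$,
$$\min_{\mathcal D\text{ causal}}\mathcal E(\mathcal D,\delta)=\min_{G>1}\,G\sqrt{\delta^2+\frac1{\lambda(G)}}=\frac4{\pi^2}\,\delta\,\big(\Lambda+O(\log\Lambda)\big), \tag{18}$$
and one of the filters $D_{\Phi_G}$ is optimal. Moreover, as $G\to\infty$,
$$\inf\{\varepsilon(D):\|D\|_\infty\le G\}=\big(1+O(1/G)\big)\,G\,e^{-\pi^2G/4}. \tag{19}$$

*Proof.* The integral in (17) is continuous, strictly increasing in $\lambda$, and strictly decreasing in $G$. Hence $\lambda(G)$ is continuous and increasing. Bounding the logarithm by its endpoint values gives
$$1+\lambda(G)(1-G^{-2})\le\exp\frac{\pi^2}{2\operatorname{artanh}(1/G)}\le1+\lambda(G). \tag{20}$$
Since $1/\operatorname{artanh}(1/G)=G+O(1/G)$, we obtain
$$\lambda(G)=\big(1+O(1/G)\big)e^{\pi^2G/2}. \tag{21}$$

For every $G>1$, Theorem 2 gives $\mathcal E(D_{\Phi_G},\delta)^2\le G^2(\delta^2+1/\lambda(G))$. To obtain a matching lower bound, let $w_G$ be the signal of Lemma 2, and put $\nu(G)=\|w_G\|_-/\|w_G\|$.

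The function $\nu$ is continuous. Indeed, $\log|M(i\omega)|$ depends continuously on $G$ in $L^2\cap L^\infty$. Its conjugate function $\arg M(i\omega)$ is then continuous in $L^2$, and so is the transform of $w_G$. We have $\nu(G)>0$ because $w_G$ is entire and nonzero. By (15) and the band limit,
$$G\|w_G\|_-\le\|\dot w_G\|\le\|w_G\|,$$
so $\nu(G)\le1/G$.

Every $\delta\in(0,\nu(2)]$ thus equals $\nu(G)$ for some $G$. Normalize that $w_G$ to unit norm. Then (14) and (15) give $\mathcal E(\mathcal D,\delta)^2\ge G^2(\delta^2+1/\lambda(G))$ for every causal $\mathcal D$. This proves the first equality in (18), and shows that both minima are attained.

For the second equality, take $G=\frac4{\pi^2}(\Lambda+\log\Lambda)$. Then $1/\lambda(G)=O(\delta^2/\Lambda^2)$, which gives the upper bound. If $G\ge\frac4{\pi^2}(\Lambda-2\log\Lambda)$, the term $G\delta$ gives the lower bound. For smaller $G$, monotonicity and (21) give $G/\sqrt{\lambda(G)}\ge c\,\delta\Lambda^2$ with $c>0$, which is larger.

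Finally, (8) shows that $D_{\Phi_G}$ has noise gain at most $G$ and bias at most $G/\sqrt{\lambda(G)}$. Conversely, let $G>2$, and suppose that $\|D\|_\infty\le G$ and $\varepsilon(D)\le\eta$ with $0<\eta\le1$. Then $|D|\le2$ on the band, so (8) holds with $\Phi=(G^2-4)\eta^{-2}\mathbf 1_{[-1,1]}$. Theorem 2 forces $(G^2-4)/\eta^2\le\lambda(G)$. Together with (21), this proves (19). ∎

**Remark 3.** A noncausal estimator achieves error $\delta$ by projecting onto the band and differentiating. Causality therefore costs a factor of about $4\Lambda/\pi^2$. By (5), the best dirty derivative loses a factor that grows faster than every power of $\Lambda$.

The filters $D_{\Phi_G}$ are irrational. Rational weights give finite-dimensional filters that are almost as good.

**Theorem 4.** Fix an integer $k\ge1$ and a real $b>1$. Set
$$\ell=\Lambda+\log\Lambda,\quad m=\Big\lceil\frac{\ell}{\log b}\Big\rceil,\quad G=\frac4{\pi^2}\big(b\ell+\sqrt\ell\big),\quad \Phi(\omega)=\frac{2e^{2\ell}}{\omega^{2k+2}+\omega^{2m}}.$$
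For small $\delta$, $D=D_\Phi$ is a stable proper rational filter of degree at most $m+1$. It satisfies $D(s)-s=O(s^{k+1})$ as $s\to0$, and, as $\delta\to0$,
$$\mathcal E(D,\delta)\le\varepsilon(D)+\delta\|D\|_\infty\le\big(b+o(1)\big)\frac4{\pi^2}\,\delta\Lambda. \tag{22}$$

*Proof.* Take $\delta$ so small that $m>k+1$ and $G\ge2b$. We first verify (16). For $0<\omega\le b$,
$$\psi\le\frac{\log(1+\Phi)}{1-b^2/G^2}\le\frac{2\ell+\log(1+2\omega^{-2k-2})}{1-b^2/G^2},$$
so $\int_0^b\psi\le2b\ell+O(1)$.

For $\omega>b$ we have $\Phi\le2(b/\omega)^{2m}$. If $\omega<G$, then $\psi\le\Phi$. If $\omega>G$, then $|v|\Phi\le2(b/G)^{2m}\le1/2$, so $\psi\le2\Phi$. Hence $\int_b^\infty\psi\le4b$. The total is $2b\ell+O(1)$, which for small $\delta$ is below $\pi^2G/2=2b\ell+2\sqrt\ell$. Thus Lemma 1 applies.

The function $1+v\Phi$ is a ratio of nonnegative, even, monic polynomials of degree $2m$. Write them as $|p(i\omega)|^2$ and $|r(i\omega)|^2$, where $p$ and $r$ are real monic polynomials of degree $m$ with no roots in $\mathbb C_+$. Uniqueness of outer functions gives $M=p/r$, so
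$$D(s)=G\,\frac{s\,p(s)-G\,r(s)}{G\,p(s)+s\,r(s)}.$$
This function is bounded on $\mathbb C_+$. In lowest terms it is therefore proper with a Hurwitz denominator.

By (8), $\|D\|_\infty\le G$ and $|D(i\omega)-i\omega|\le G/\sqrt{\Phi(\omega)}$. The last bound is $O(|\omega|^{k+1})$ at zero, and is at most $Ge^{-\ell}=G\delta/\Lambda$ on the band. This proves the remaining claims. ∎

**Remark 4.** The filter $D_{k,\sigma}$ has degree $k(k+1)/2$, which is asymptotic to $\Lambda/(2\kappa)$ for the tuning in Theorem 1. With asymptotically the same number of states, Theorem 4 comes within a factor $b=e^{2\kappa}<1.49$ of the minimax error.

## VI. Application to Time-Varying Optimization

Let $f:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$ be smooth and $\mu$-strongly convex in $x$, with $|\nabla_{x\theta}f|\le B$ in operator norm. For a smooth parameter $\theta(t)$, let $x^*(t)$ minimize $f(\cdot,\theta(t))$. Following [12], consider for $t\ge0$ the corrected Newton flow
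$$\dot x=-(\nabla_{xx}f)^{-1}\big(\nabla_xf+\nabla_{x\theta}f\ \widehat\theta_1\big). \tag{23}$$
We obtain $\widehat\theta_1$ by applying a minimal realization of the filter of Theorem 4 to each component of $\theta+n$, from an arbitrary initial state. As in the experiments of [12], the noise enters through the estimator. Write
$$e_1=\widehat\theta_1-\dot\theta,\qquad z=\nabla_xf(x,\theta),\qquad \operatorname{rms}(h)^2=\limsup_{T\to\infty}\frac1T\int_0^T|h|^2\,dt.$$

**Theorem 5.** The interconnection has the following properties.

1. If $n=0$, there are $\alpha,\gamma>0$, and a constant $\beta$ depending on the initial conditions, such that
$$|x(t)-x^*(t)|+|e_1(t)|\le\beta e^{-\gamma t}+\alpha\sup_{[0,t]}|\theta^{(k+1)}|.$$
2. Let $\theta$ be a polynomial of degree at most $k$ plus a finite sum of sinusoids. Suppose that this sum has frequencies in $(0,1]$ and rms value at most one, and that $\operatorname{rms}(n)\le\delta$. Then
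$$\mu\operatorname{rms}(x-x^*)\le\operatorname{rms}\big((z,\dot z)\big)\le\big(b+o(1)\big)\frac{4B}{\pi^2}\,\delta\Lambda.$$

*Proof.* Differentiating $z$ along (23) and using strong convexity gives
$$\dot z+z=-\nabla_{x\theta}f\ e_1,\qquad \mu|x-x^*|\le|z|\le e^{-t}|z(0)|+B\int_0^te^{\tau-t}|e_1(\tau)|\,d\tau. \tag{24}$$
In particular, solutions exist for all $t\ge0$.

By Theorem 4, $D(s)-s=s^{k+1}H(s)/Q(s)$, where $Q$ is the Hurwitz denominator of $D$ and $\deg H<\deg Q$. When $n=0$, we thus have $Q(d/dt)e_1=H(d/dt)\theta^{(k+1)}$. So $e_1$ is the response of the stable filter $H/Q$ to $\theta^{(k+1)}$, plus an exponentially decaying term. Part 1 now follows from (24).

In part 2, $e_1$ is the sum of a decaying term, the steady-state error on the sinusoids, and the zero-state response to $n$. The second term has rms value at most $\varepsilon(D)$, by orthogonality of distinct frequencies. The third has rms value at most $\delta\|D\|_\infty$, because a causal filter has $L^2$ gain at most $\|D\|_\infty$ on every interval $[0,T]$. Hence (22) bounds $\operatorname{rms}(e_1)$. Finally, (24) gives
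$$\int_0^T\big(|z|^2+|\dot z|^2\big)\le|z(0)|^2+\int_0^T|z+\dot z|^2\le|z(0)|^2+B^2\int_0^T|e_1|^2.$$
Dividing by $T$ and letting $T\to\infty$ completes the proof. ∎

Part 1 is an input-to-output stability bound of the kind proved in [12]. Part 2 adds a guarantee under noise.

**Remark 5.** For $f=\frac12(x-\theta)^2$, suppose that $\theta$ and $n$ satisfy Assumption 1 and that only $y=\theta+n$ is available. The velocity $\dot x$ of any causal algorithm is then a causal estimate of $\dot\theta$, so (18) bounds its worst-case $\|\dot z\|$ from below. The flow $\dot x=y-x+Dy$, started from rest at $t=-\infty$, satisfies
$$\|z\|^2+\|\dot z\|^2=\|n+e_1\|^2\le\big(\delta+\mathcal E(D,\delta)\big)^2.$$
With the filter of Theorem 3, this flow is therefore asymptotically minimax for the joint error in position and velocity. The logarithm is due to the velocity, since $x=y$ tracks the position alone within $\delta$.

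## VII. Examples

### A. Low Orders

Let $G=1$ and $c=\sqrt2-1$. Two power weights can be factored by hand.

| $\Phi(\omega)$ | $M(s)$ | $D_\Phi(s)$ |
|---|---|---|
| $\omega^{-4}$ | $(s^2+s+1)/s^2$ | $s/(s+1)$ |
| $c^2\omega^{-6}$ | $(s^3+\sqrt2s^2+s+c)/s^3$ | $s(s+c)/(s^2+s+c)$ |

Both filters satisfy (8) by direct substitution, so $\mathcal J_1\le\pi^2/2$. In both cases $M(i)=-i$, and (11) shows that $\mathcal J_1=\pi^2/2$. Neither weight can therefore be enlarged.

The first filter is the classical dirty derivative, which is thus exactly optimal for its weight. This case is the dual form of the Hardy–Littlewood inequality on a half-line (see [5]).

At order two the recursion (2) already departs from the optimum. Since $g_2^2\ge|D_{2,1}(i\sqrt3)|^2=93/64$, its low-frequency error at unit noise gain is asymptotic to $2g_2^2|\omega|^3\ge2.90|\omega|^3$. The second filter has the same noise gain, one state fewer, and error at most $(1+\sqrt2)|\omega|^3$ at every frequency.

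### B. A Fixed Noise Gain

Suppose that the noise gain may be ten times the bandwidth. The dirty derivatives of orders one and two then have biases of about $10^{-1}$ and $3\cdot10^{-2}$. By (20), the filter $D_{\Phi_{10}}$ has bias at most $10/\sqrt{\lambda(10)}<2.1\cdot10^{-10}$.

## VIII. Conclusions

On band-limited signals, the recursive dirty derivative achieves its best rate with an order of about $\sqrt{\log(1/\delta)/\kappa}$, where $\kappa$ is Sudler's constant. Even then, its error exceeds the causal minimax error by an unbounded factor. That minimax error follows from the criterion (16), which holds for every spectral weight and all causal estimators. Rational filters approach it and can be used in the optimization framework of [12].

These results concern the first derivative and noise of bounded energy or power, and we have not optimized transients. Whether higher derivatives admit a criterion as explicit as (16) remains open.

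## Appendix

**Lemma 3.** We have $k^{-1}\log g_k\to\kappa$, and the bounds (6) hold. The limit $S_\infty(\xi)$ exists for $\xi>0$, and $S_\infty(\xi)\asymp\xi^{-1/2}$ as $\xi\to0$.

*Proof.* When $\sigma=1$ we have $s=(1-q)/q$, so
$$D_{k,1}=(1-q)\,\frac{1-P_k(q)}{q}.$$
This is a polynomial in $q$, and $|q|\le1$ for $\operatorname{Re}s\ge0$. The maximum principle gives $g_k\le2+2\max_{|q|=1}|P_k(q)|$. By (4), $\limsup k^{-1}\log g_k\le\kappa$.

For the reverse inequality, let $a\in(0,2\pi)$ attain the maximum in (4). Put $\tau=\log(1+ia/k)$, so that $k\tau\to ia$. The function $\phi(\zeta)=(1-e^{-\zeta})/\zeta$ is holomorphic and has no zeros in $|\zeta|<2\pi$. Since $1-e^{-j\tau}=j\tau\,\phi(j\tau)$, Stirling's formula and a Riemann sum give
$$\frac1k\log S_k(a/k)=\frac1k\log\big(k!\,|\tau|^k\big)+\frac1k\sum_{j=1}^k\log|\phi(j\tau)|\ \longrightarrow\ \log a-1+\int_0^1\log|\phi(iat)|\,dt.$$
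The limit equals $\int_0^1\log|1-e^{-iat}|\,dt=\kappa$. As $g_k\ge(a/k)\big(S_k(a/k)-1\big)$, the first claim follows.

Next let $q=1/(1+i\xi)$ with $0<\xi\le1/k$, and let $1\le j\le k$. Then $|1-q^j|\le j|1-q|\le j\xi$. The point $q^j$ lies on the ray of argument $-j\arctan\xi\in[-1,0)$, so
$$|1-q^j|\ge\sin(j\arctan\xi)\ge\frac2\pi\cdot j\cdot\frac{\pi\xi}4=\frac{j\xi}2.$$
Multiplying over $j$ and using $k!\ge2^{k-1}$ proves (6).

Finally, $|q|<1$ for every $\xi>0$, so $P_k(q)$ converges to the nonzero infinite product $P_\infty(q)$. The transformation law of the Dedekind eta function [1, Ch. 3] states that, for $\operatorname{Re}\tau>0$,
$$P_\infty(e^{-\tau})=\sqrt{\frac{2\pi}\tau}\,\exp\Big(\frac\tau{24}-\frac{\pi^2}{6\tau}\Big)\,P_\infty\big(e^{-4\pi^2/\tau}\big).$$
Take $\tau=\log(1+i\xi)$. As $\xi\to0$, we have $|\tau|\sim\xi$ and $\operatorname{Re}(1/\tau)\to1/2$. The modulus of the exponential tends to $e^{-\pi^2/12}$. Also $|e^{-4\pi^2/\tau}|\to e^{-2\pi^2}<1$, so the modulus of the last factor stays between two positive constants. Hence $S_\infty(\xi)\asymp\xi^{-1/2}$. ∎
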